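\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Open question}

\newcommand{\cd}{\mathcal D}
\newcommand{\ch}{\mathcal H}
\newcommand{\cx}{\mathcal X}
\newcommand{\cy}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\err}{\operatorname{err}}

\title{Multiclass Learnability with a Single Batch\\ of Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study realizable multiclass learning in the batch bandit model, where the learner guesses a label for every training instance and is then told which guesses were correct. With full information, and with sequential bandit feedback, the sample complexity is essentially a dimension of the class divided by the accuracy $\epsilon$. We show that the batch model behaves differently. Its sample complexity can be $\varphi(\epsilon)/\epsilon$ for an essentially arbitrary monotone $\varphi$ in a quadratic range. Hence no dimension determines it to better than a quadratic gap, and this gap is attained. We then characterize the sample complexity of every class by a scale-sensitive combinatorial quantity, up to logarithmic factors in its value and its scale. Finally, we show that with $k$ labels, the worst-case price of allowing only $r$ rounds of guesses is $k^{1/r}$, up to factors polynomial in $r$.
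\end{abstract}

\section{Introduction}

When there are many possible labels, checking a proposed label is often much easier than supplying the correct one. This motivates learning from \emph{bandit feedback}, in which the learner proposes a label for each training instance and is told only whether it was right.

\citet[Section 5.2.1]{DSBS} introduced a batch model for this task. The learner sees $m$ unlabeled instances, commits to a guess for each, and then receives the $m$ answers. They showed that guessing uniformly at random costs a factor of about $k$, the number of labels, relative to full information. They also observed that the Natarajan and graph dimensions cannot determine the sample complexity, and asked for a tighter characterization.

Later work has studied a sequential protocol, in which each guess may depend on all earlier answers. \citet{Erez24} treat the agnostic case. In the realizable case, \citet{HMMSb} showed that the sample complexity of a non-trivial class is its \emph{bandit DS dimension} divided by $\epsilon$, up to logarithmic factors; see \citet{ZYW} for the dependence on the confidence. This parallels the full information setting, which is governed by the DS dimension \citep{DS14,BCDMY,Pab26}. The algorithm of \citet{HMMSb} uses earlier answers to shorten its lists of candidate labels, so it does not apply when all guesses are submitted together. For that model, the best general upper bound we know of still comes from uniform guessing.

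In this work we answer the question for the batch model, in the realizable case. The answer differs in kind from the sequential one. There are classes whose sample complexity is $\Theta(B/\epsilon)$ with two or more rounds of guesses, while with one round it jumps from about $B/\epsilon$ to $B^2/\epsilon$ as $\epsilon$ crosses a prescribed threshold. So the bound obtained by uniform guessing cannot be made tight by any choice of a dimension. Although the loss takes only two values and there is no noise, a characterization must be scale-sensitive, as it is in regression \citep{ABCH}.

\subsection*{Paper Overview}

Section~\ref{sec:setting} defines the model, and Section~\ref{sec:known} collects the bounds that follow from previous work.

Section~\ref{sec:one} contains the main results. We define the \emph{spread function} $\Lambda_\gamma(\ch)$. It measures dense one-inclusion graphs whose edges use many different labels. We prove that the one-round sample complexity $m_1$ of every class satisfies
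\[
\tfrac14\,\Lambda_{5\epsilon}(\ch)\;\le\; m_1(\epsilon)\;\le\; C\ln^7(k/\epsilon)\,\Lambda_{\epsilon/(C\ln k)}(\ch)
\]
(Theorem~\ref{th:char}). We also construct classes with a prescribed dependence on $\epsilon$ (Theorem~\ref{th:profile}), and deduce that every scale-free dimension leaves a quadratic gap (Corollary~\ref{cor:nodim}).

In Section~\ref{sec:rounds} we consider $r$ rounds of guesses. One additional round can save a factor of $\Omega(k^{1/r}/r^3)$, and the exponent $1/r$ is optimal.

\section{Problem Setting and Notation}\label{sec:setting}

Let $\cx$ and $\cy$ be countable, let $\ch\subseteq\cy^\cx$, and let $k=\sup_x|\{h(x):h\in\ch\}|$. We assume $k\ge2$. Renaming the labels separately at each point does not affect the problem, so when $k<\infty$ we may take $\cy=[k]$. An \emph{anchor} of $\ch$ is a point on which all hypotheses agree.

A problem instance consists of a distribution $\cd$ over $\cx$ and a target $h\in\ch$. The error of $f:\cx\to\cy$ is $\Pr_{x\sim\cd}(f(x)\ne h(x))$. An \emph{$r$-round learner} receives $m$ independent instances from $\cd$. In each of $r$ rounds it guesses labels for some of the sample entries that it has not guessed yet, and then learns which of these guesses are correct. A correct guess is called a \emph{hit}. Finally the learner outputs a function $f$, not necessarily in $\ch$. It may use randomness.

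The \emph{$r$-round sample complexity} $m_r(\epsilon)$ is the least $m$ for which some $r$-round learner has expected error at most $\epsilon$ for all $\cd$ and $h$. The batch model is the case $r=1$. We write $m_\infty$ when the number of rounds is unrestricted; this includes all sequential learners. Throughout, $0<\epsilon\le1/5$.

Working with the expected error affects only logarithmic factors and constant factors in $\epsilon$. A learner whose error is at most $\epsilon$ with probability $1-\epsilon$ has expected error at most $2\epsilon$. Conversely, run $O(\ln(1/\delta))$ copies of a learner with expected error $\epsilon/24$ in parallel, on independent samples. With probability $1-\delta$, two thirds of them have error at most $\epsilon/4$, and then their plurality vote has error at most $\epsilon$.

We will repeatedly use the inequality
\begin{equation}\label{eq:mass}
p\,(1-p/\kappa)^M\le \kappa/M\qquad(0\le p\le1\le\kappa).
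\end{equation}
Entropies are measured in nats.

\section{Sample Complexity Bounds from Scale-Free Dimensions}\label{sec:known}

We first recall the dimensions that govern learning with lists of labels.

\begin{definition}[\citealp{DS14,CP23}]
The \emph{$\ell$-DS dimension} $d_\ell(\ch)$ is the largest $n$ for which the restriction of $\ch$ to some $n$ points contains a finite non-empty set of patterns with the following property. For every pattern in the set and every coordinate, at least $\ell$ other patterns in the set differ from it in exactly that coordinate.
\end{definition}

Thus $d_1$ is the DS dimension. We put $d_*=\max_{\ell\ge1}\ell\, d_\ell$, which plays the role of the bandit DS dimension below. Note that $d_*\ge\max\{d_1,k-1\}$. The following is the leave-one-out guarantee for the one-inclusion list predictor.

\begin{theorem}[\citealp{Pab26}, building on \citealp{HMMSa}]\label{th:list}
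For every $\ell\ge1$ there is a rule that, given $n$ independent examples labeled by some $h\in\ch$, assigns to each point a list of at most $\ell$ labels. The probability, over the sample and a fresh instance $x$, that the list of $x$ misses $h(x)$ is at most $d_\ell/(n+1)$.
\end{theorem}

The next theorem combines this result with the uniform guesses of \citet{DSBS} and the shrinking lists of \citet{HMMSb}. The ideas are theirs, and we include the short proof because we need to count rounds.

\begin{theorem}\label{th:known}
For every class with $k<\infty$ and every $r\ge1$,
\[
m_1(\epsilon)\le\left\lceil\frac{k\,d_1}{\epsilon}\right\rceil,\qquad
m_r(\epsilon)\le r\left\lceil\frac{2r\,k^{1/r}d_*}{\epsilon}\right\rceil,\qquad
m_\infty(\epsilon)\ge\frac{d_*}{2}.
\]
If $\ch$ has an anchor, then $m_\infty(\epsilon)\ge d_*/(10\epsilon)$.
\end{theorem}

\begin{proof}
Let $\ell_j=\lfloor k^{1-j/r}\rfloor$. Before round $j$ every point has a list, padded to size $\ell_{j-1}$; initially the list is $[k]$. Let $p$ be the probability that the list contains the correct label. In round $j$ we guess uniformly from the lists on $M$ new instances, and apply Theorem~\ref{th:list} with $\ell=\ell_j$ to the hits. The hits are independent examples from $\cd$, conditioned on the list being correct. Their number $N$ is binomial with parameters $M$ and $p/\ell_{j-1}$. So the expected mass that is newly missed is at most
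\[
p\,d_{\ell_j}\,\E\frac1{N+1}\le \frac{\ell_{j-1}d_{\ell_j}}{M}\le\frac{2k^{1/r}d_*}{M}.
\]
Since $\ell_0=k$ and $\ell_r=1$, both upper bounds follow.

For the lower bounds, draw the target uniformly from a set of patterns witnessing $d_\ell\ge d$, and give each of its $d$ points mass $\alpha/d$. Here $\alpha=1$, or $\alpha=5\epsilon$ with the remaining mass on an anchor. Given the other labels, the label of a point is uniform over at least $\ell+1$ values. If the point occurs $g$ times in the sample, the output is correct there with probability at most $(g+1)/(\ell+1)$. When $m\le\ell d/(2\alpha)$ we have $\E g\le\ell/2$, so the expected error is at least $\alpha/4>\epsilon$.
\end{proof}

For a class with an anchor, $\lceil\log_2k\rceil$ rounds therefore give sample complexity $d_*/\epsilon$, up to logarithmic factors. For one round, the theorem only places $\epsilon\, m_1(\epsilon)$ between $\Omega(d_*)$ and $O(d_*^2)$.

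\section{Sample Complexity with a Single Round}\label{sec:one}

We begin with a family of classes on which one round can be much weaker than two. Let $A_1,\ldots,A_s$ be subsets of a finite domain $\cx$, not necessarily distinct, and suppose that some point $x_*$ lies in none of them. The corresponding \emph{set class} consists of the functions
\[
h_{j,b}(x)=\begin{cases}(j,b(x))&x\in A_j,\\ *&\text{otherwise,}\end{cases}
\qquad j\in[s],\quad b:\cx\to\{0,1\}.
\]
The point $x_*$ is an anchor. If every point lies in at most $\Delta$ sets, then $k\le2\Delta+1$.

If all the sets have size at most $d$, then
\begin{equation}\label{eq:two}
m_2(\epsilon)\le2\lceil(k+d)/\epsilon\rceil .
\end{equation}
Indeed, guess uniformly on $M$ instances. A hit in the target set $A_j$ reveals $j$. Then guess $(j,0)$ on $M$ more instances, which reveals $b$ on all of them that lie in $A_j$. By \eqref{eq:mass}, the two rounds contribute at most $k/M$ and $d/M$ to the expected error.

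\begin{example}[A Large Gap Between One Round and Two]\label{ex:gap}
Let $A_1=\cdots=A_s$ be a set of $d$ points, so that $k=2s$. Two rounds require $O((k+d)/\epsilon)$ examples. A one-round learner must guess before it knows $j$, and Lemma~\ref{lem:set} below gives $m_1(\epsilon)\ge kd/(40\epsilon)$.
\end{example}

In this example, hypotheses that differ at a single point can be told apart only by guessing one of their two labels there, and different pairs need different guesses. We turn this into a definition by adding a condition on labels to the one-inclusion graph \citep{HLW,DS14}.

\begin{definition}[Spread function]\label{def:spread}
Let $S=(x_1,\ldots,x_n)\in\cx^n$, with repetitions allowed, and let $\ell\ge1$ be an integer. An \emph{$\ell$-spread graph} on $S$ consists of a finite non-empty multiset $V$ of hypotheses and matchings $M_1,\ldots,M_n$ on $V$ such that, for every $i$:
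\begin{enumerate}
\item[(a)] the ends of each edge of $M_i$ disagree on $x_i$, and agree on $x_j$ for all $j\ne i$;
\item[(b)] no label is given to $x_i$ by more than a $1/\ell$ fraction of the vertices covered by $M_i$.
\end{enumerate}
Its \emph{density} is its average degree divided by $n$. For $0<\gamma\le1$, the \emph{spread function} $\Lambda_\gamma(\ch)$ is the supremum of $n\ell$ over all such graphs of density at least $\gamma$.
\end{definition}

We always have $\Lambda_\gamma(\ch)\ge k$. To see this, take $n=1$ and two copies of each of $k$ hypotheses that differ at $x_1$, and match them cyclically.

\begin{theorem}\label{th:char}
There is an absolute constant $C$ such that the following holds. Every class satisfies
\[
m_1(\epsilon)\ge\tfrac14\,\Lambda_{5\epsilon}(\ch).
\]
If $k<\infty$, then also
\[
m_1(\epsilon)\le C\ln^7(k/\epsilon)\,\Lambda_\gamma(\ch),\qquad\text{where }\gamma=\frac{\epsilon}{700\lceil\log_2k\rceil}.
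\]
\end{theorem}

We prove the lower bound now, and the upper bound in Section~\ref{sec:upper}.

\begin{proof}[Proof of the lower bound]
Take an $\ell$-spread graph of density at least $5\epsilon$, and let $m\le n\ell/4$. Let $\cd$ be the law of a uniformly chosen entry of $S$, and let the target be uniform in $V$. Write $\mu_i$ for the number of vertices covered by $M_i$. If $\mu_i>0$, then $x_i$ occurs only once in $S$, by (a). So it occurs $m/n$ times in the sample in expectation.

Fix the instances and the learner's randomness. This fixes all the guesses. Call an edge of $M_i$ \emph{cut} if some guess at $x_i$ equals the label of one of its ends. By (b), each guess at $x_i$ cuts at most $\mu_i/\ell$ edges. The ends of an uncut edge produce the same feedback, so for at least one of them the output is wrong at $x_i$. Since $M_i$ is a matching, the expected error is at least
\[
\frac1{n|V|}\sum_{i=1}^n\left(\frac{\mu_i}2-\frac mn\cdot\frac{\mu_i}{\ell}\right)\ge\frac1{4n|V|}\sum_{i=1}^n\mu_i\ge\frac{5\epsilon}4>\epsilon.\qedhere
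\]
\end{proof}

\begin{lemma}\label{lem:set}
Suppose that some of the sets defining a set class have size at least $d$ and lie in a set $X$ of $n$ points, and that every point of $X$ lies in at least $\Delta$ of them. Then $m_1(\epsilon)\ge\Delta d/(20\epsilon)$ for all $\epsilon\le d/(5n)$.
\end{lemma}

\begin{proof}
Take a vertex $h_{j,b}$ for each of these sets $A_j$ and each $b\in\{0,1\}^X$. For $x\in X$, match the vertices with $x\in A_j$ by flipping $b(x)$. This is a $2\Delta$-spread graph of average degree at least $d$. List the points of $X$, and append copies of $x_*$, with empty matchings, until the length is $\lfloor d/(5\epsilon)\rfloor$. The density is at least $5\epsilon$, so $\Lambda_{5\epsilon}\ge2\Delta\lfloor d/(5\epsilon)\rfloor\ge\Delta d/(5\epsilon)$.
\end{proof}

\subsection{Classes with a Prescribed Dependence on the Accuracy}

Lemma~\ref{lem:set} applies only when $\epsilon$ is smaller than the density of the sets. For random sets this restriction is real. Once its large atoms are removed, a distribution can give unusually large mass to only a few of the sets, and the learner can find these sets from the unlabeled instances. This is the familiar sampling property of random bipartite graphs \citep[see][]{Zuck}. Using one family of sets for each scale gives the following result.

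\begin{theorem}\label{th:profile}
There is an absolute constant $C$ such that the following holds. Let $B\ge C$ be a power of two, and let $\varphi:(0,1]\to[B\ln^2B,\,B^2]$ be any non-increasing function that is constant on $(0,1/B]$. Then there is a finite class with $k\le4B+1$ such that, for all $\epsilon\le1/20$,
\[
\frac{B}{20\epsilon}\le m_\infty(\epsilon)\le m_2(\epsilon)\le\frac{CB}{\epsilon}
\qquad\text{and}\qquad
\frac{\varphi(20\epsilon)}{80\,\epsilon}\le m_1(\epsilon)\le\frac{C\,\varphi(\epsilon/48)}{\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $\beta=\ln B$ and $\Gamma=\{1,1/2,1/4,\ldots,1/B\}$. For $\gamma\in\Gamma$ let $\Delta_\gamma=\lceil\varphi(\gamma)/B\rceil$, so that $\beta^2\le\Delta_\gamma\le B$. Take a set $X_\gamma$ of $B/\gamma$ points and $\Delta_\gamma/\gamma$ random subsets of it, with each incidence present independently with probability $\gamma$. There are at most $B^2$ points and at most $B^2$ sets. With positive probability:
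\begin{enumerate}
\item[(i)] every set has size in $[B/2,2B]$, and every point lies in between $\Delta_\gamma/2$ and $2\Delta_\gamma$ sets;
\item[(ii)] between any $t$ points and any $u$ sets there are at most $6\gamma tu+6\beta(t+u)$ incidences.
\end{enumerate}
Indeed, by Chernoff's bound, (i) fails with probability at most $4B^2e^{-\beta^2/8}$. For (ii), recall that a binomial variable is at least $a$ with probability at most $2^{-a}$, whenever $a$ is at least six times its mean. So each of the at most $B^{2(t+u)}$ choices fails with probability at most $B^{-4(t+u)}$, and we sum over $t,u\ge1$.

Fix such families on disjoint sets $X_\gamma$, add a point $x_*$, and let $\ch$ be the set class of all the sets together. The bounds on $m_\infty$ and $m_2$ follow from Theorem~\ref{th:known}, since $d_1\ge B/2$, and from \eqref{eq:two}.

For the lower bound on $m_1$, let $\gamma$ be the least element of $\Gamma$ with $\gamma\ge10\epsilon$. Either $\gamma<20\epsilon$ or $\gamma=1/B$, and in both cases $\varphi(\gamma)\ge\varphi(20\epsilon)$. Lemma~\ref{lem:set}, applied to $X_\gamma$, gives $m_1(\epsilon)\ge\Delta_\gamma B/(80\epsilon)\ge\varphi(20\epsilon)/(80\epsilon)$.

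For the upper bound we use $2M$ instances, where $M=\lceil C'\varphi(\epsilon/48)/\epsilon\rceil$ and $C'$ is a large constant. The first $M$ serve only to form an empirical distribution $\hat\cd$. The learner guesses on the other $M$. It outputs the known label at every point where it had a hit, and $*$ elsewhere. If the target set is $A\subseteq X_\gamma$, the output errs only on points of $A$ with no hit. It therefore suffices to give a guessing rule for each $X_\gamma$, and to analyze it when $A\subseteq X_\gamma$.

If $\gamma>\epsilon/48$, guess uniformly among the at most $4\Delta_\gamma$ possible labels other than $*$. By \eqref{eq:mass}, the expected error is at most $8B\Delta_\gamma/M\le16\varphi(\epsilon/48)/M\le\epsilon$.

Now let $\gamma\le\epsilon/48$. Put $\eta=\epsilon/4$ and $t=\lfloor24\beta/\eta\rfloor+1$. Since $t\le100\beta/\epsilon$ and $\gamma\ge1/B$, we have
\begin{equation}\label{eq:params}
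\gamma t\le3\beta,\qquad t\le3B\beta,\qquad \eta\ge1/B,\qquad M/t\ge C'B\beta/100,\qquad \eta M\ge C'B\beta^2/4.
\end{equation}
Let $P=\{x\in X_\gamma:\hat\cd(x)>1/t\}$, so $|P|<t$. Call one of the sets $A_j\subseteq X_\gamma$ \emph{heavy} if $\hat\cd(A_j\setminus P)\ge\eta$.

There are fewer than $t$ heavy sets. Otherwise take $t$ of them, and let $c(x)$ count those that contain $x$. Since $\hat\cd\le1/t$ on $X_\gamma\setminus P$, the sum $\sum_{x\notin P}\hat\cd(x)c(x)$ is at most $1/t$ times the sum of the $t$ largest values of $c$. By (ii),
\[
\eta t\le\sum_{x\notin P}\hat\cd(x)c(x)\le6\gamma t+12\beta<\eta t,
\]
which is a contradiction.

At a point of $P$, guess uniformly among the at most $4B$ possible labels other than $*$. At any other $x\in X_\gamma$, guess uniformly among the labels $(j,0),(j,1)$ of the heavy sets $A_j$ that contain $x$, or arbitrarily if there are none.

By Chernoff's bound, except with probability $B^22^{-M/t}+B^{2t}e^{-\eta M/4}\le\eta$, both of the following hold. Every $x\in P$ has $\cd(x)\ge1/(6t)$. For every $P'\subseteq X_\gamma$ with $|P'|<t$ and $\cd(A\setminus P')\ge2\eta$, we have $\hat\cd(A\setminus P')\ge\eta$.

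In this event, the expected error on $P$ is at most $e^{-M/(24Bt)}\le\eta$. If $A$ is not heavy, the error on $A\setminus P$ is at most $2\eta$. If $A$ is heavy, then by \eqref{eq:mass} the expected error on $A\setminus P$ is at most $2/M$ times the number of incidences between $A$ and the heavy sets. By (ii) and \eqref{eq:params}, this is at most
\[
\frac2M\bigl(12\gamma Bt+6\beta(2B+t)\bigr)\le\frac{132B\beta^2}{M}\le\eta .
\]
The total expected error is at most $4\eta=\epsilon$.
\end{proof}

By Theorem~\ref{th:known}, the range of $\varphi$ cannot be enlarged, apart from constants and the factor $\ln^2B$. The theorem also limits every possible scale-free dimension. An impossibility result in a similar spirit, for distribution learning, was proved by \citet{LB24}.

\begin{corollary}\label{cor:nodim}
Let $\dim$ assign a positive number to every finite class. Suppose that there are constants $p,q,\epsilon_0>0$ and positive functions $a,b$ such that
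\[
a(\epsilon)\dim(\ch)^{p}\le m_1(\epsilon)\le b(\epsilon)\dim(\ch)^{q}
\]
for all finite classes and all $\epsilon<\epsilon_0$. Then $q\ge2p$. This remains true if both bounds may lose factors polylogarithmic in $k$. The exponents $p=1$, $q=2$ are attained by $\dim(\ch)=k+d_1(\ch)$.
\end{corollary}

\begin{proof}
Fix $\epsilon_1<\min\{\epsilon_0,1/20\}$ and $\epsilon_2=\epsilon_1/1000$. Apply Theorem~\ref{th:profile} with $\varphi(\gamma)=B\ln^2B$ for $\gamma\ge\epsilon_1/48$, and $\varphi(\gamma)=B^2$ otherwise. As $B\to\infty$ we get $m_1(\epsilon_1)=O(B\ln^2B)$ and $m_1(\epsilon_2)=\Omega(B^2)$. Hence $\dim(\ch)^p\le B^{1+o(1)}$ and $\dim(\ch)^q\ge B^{2-o(1)}$. The last statement follows from Theorem~\ref{th:known}.
\end{proof}

\subsection{Learning with a Small Spread Function}\label{sec:upper}

We now prove the upper bound of Theorem~\ref{th:char}. Let $\cy=[k]$, let $\gamma$ be as in the theorem, and assume that $\Lambda=\Lambda_\gamma(\ch)$ is finite.

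The plan is as follows. For every $\ell$ we build lists of about $\ell$ labels from unlabeled instances alone. Outside these lists, the target could be predicted from about $\Lambda/\ell$ fully labeled examples. The learner does not have those labels. However, once the target is known inside the lists, the missing labels have small entropy. About $\Lambda$ guesses from the next lists, which are twice as long, then make them unnecessary. This gives an induction on the list size. The induction takes place only in the analysis, and all guesses are made together.

\paragraph{Reduction to a known prior.}
Fix the sample size. A one-round learner is described by two arrays. The first gives the probability of each guess vector, for each sequence of instances. The second gives the product of this probability with the probability of predicting $y$ at $x$ after each feedback vector. These pairs of arrays form a convex set that is compact in the product topology. For each $(\cd,h)$ the expected error is affine on this set, and it is continuous by dominated convergence.

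By the minimax theorem \citep{Fan}, it therefore suffices to achieve average error $\epsilon$ for every finitely supported prior on pairs $(\cd,h)$, with a sample size that does not depend on the prior. We fix such a prior. All probabilities below include the draw of $(\cd,h)$.

The first lemma gives a list with one entry that depends on labeled data, and fewer than $\ell$ entries that do not.

\begin{lemma}\label{lem:block}
Let $\ell,t\ge1$ be integers. Let $T$ be a block of $t$ instances from $\cd$, and let $x$ be a further instance. There are a set $Q(T,x)$ of fewer than $\ell$ labels and a label $f(T,h(T),x)$ such that
\[
\Pr\bigl(h(x)\notin Q(T,x)\cup\{f(T,h(T),x)\}\bigr)\le4\gamma+\frac{\gamma\Lambda}{\ell t}.
\]
\end{lemma}

\begin{proof}
Write $S=(T,x)=(x_0,\ldots,x_t)$, and let $\pi$ be the posterior of $h$ given $S$. For $1\le i\le t$, let $\alpha_i(S)$ be the minimum of $\pi(h(x_i)\notin Q\cup\{f\})$ over all sets $Q$ of fewer than $\ell$ labels and all functions $f$ of $(h(x_j))_{j\ne i}$. By exchangeability, $\E\alpha_i(S)$ does not depend on $i$. So it suffices to prove, for each $S$, that $\sum_{i=1}^t\alpha_i(S)\le4\gamma t+\gamma\Lambda/\ell$.

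Choose a multiset $V$ of hypotheses, with $|V|\ge\ell/\gamma$, whose uniform distribution is within total variation distance $\gamma$ of $\pi$. Let $M_i$ be a largest matching on $V$ satisfying conditions (a) and (b) of Definition~\ref{def:spread} at position $i$. Let $\mu_i\ge0$ be the number of vertices that it covers.

Put $\theta=\lfloor\mu_i/\ell\rfloor+1$. Let $M'$ be an inclusion-maximal matching that satisfies (a) and covers at most $\theta$ vertices with any given label at $x_i$. Then $M'$ covers fewer than $\ell\theta\le\mu_i+\ell$ vertices, since otherwise it would satisfy (b) and be larger than $M_i$. Let $Q$ be the set of labels that reach the cap $\theta$. It follows that $|Q|<\ell$.

Consider the vertices that are not covered by $M'$ and whose label at $x_i$ is outside $Q$. If two of them agree at all other positions, then they agree at $x_i$, since otherwise we could add an edge to $M'$. So a single function $f$ is correct on all of them, and
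\[
\alpha_i(S)\le\frac{\mu_i+\ell}{|V|}+\gamma\le\frac{\mu_i}{|V|}+2\gamma .
\]

Finally, append copies of $x_0$ to $S$ until its length is $n=\max\{t+1,\lfloor\Lambda/\ell\rfloor+1\}$. Use empty matchings for $x_0$ and its copies. We obtain an $\ell$-spread graph with $n\ell>\Lambda$, so its density is less than $\gamma$. Hence $\sum_i\mu_i/|V|<\gamma n\le2\gamma t+\gamma\Lambda/\ell$.
\end{proof}

The second lemma shows that side information is of little use for predicting a label if it says little about each single guess. We write $\err(Z\mid O)$ for the least probability of error in predicting $Z$ from $O$, and $\kl(a\|b)$ for the divergence between Bernoulli distributions with means $a$ and $b$.

\begin{lemma}\label{lem:side}
Let $O$ and $W$ be discrete random variables. Let $L\subseteq[k]$ be determined by $O$, and let $Z$ take values in $L\cup\{\bot\}$. Denote by $P$ and $P'$ the conditional laws of $Z$ given $O$ and given $(O,W)$, and let $I=\E\sum_{y\in L}\kl(P'(y)\|P(y))$. Then
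\[
\err(Z\mid O)\le\err(Z\mid O,W)+\sqrt{8I\,\err(Z\mid O)} .
\]
\end{lemma}

\begin{proof}
Let $z$ be a most likely value under $P$, chosen as a function of $O$. Let $\sigma=(1-P(z))+(1-P'(z))$, so that $\E\sigma=2\err(Z\mid O)$. Put $w_z=\sigma$, and $w_y=P(y)+P'(y)$ for $y\ne z$. Then $\sum_{y\in L}w_y\le2\sigma$.

We use the standard inequality $\kl(a\|b)\ge(a-b)^2/(2(a+b))$, and for $y=z$ we apply it to $1-a$ and $1-b$. It gives $|P'(y)-P(y)|^2\le2w_y\kl(P'(y)\|P(y))$. By Cauchy--Schwarz,
\[
\E\sum_{y\in L}|P'(y)-P(y)|\le\sqrt{2I\cdot2\,\E\sigma}=\sqrt{8I\,\err(Z\mid O)} .
\]
The sum on the left also bounds $|P'(\bot)-P(\bot)|$, so it bounds $\max P'-\max P$. The expectation of this difference is $\err(Z\mid O)-\err(Z\mid O,W)$.
\end{proof}

The proof below bounds prediction error through information gain, as in \citet{HKS}. Its use of the chain rule to find a time at which an observation is uninformative is the one familiar from correlation rounding \citep{RT}.

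\begin{proof}[Proof of the upper bound in Theorem~\ref{th:char}]
Set
\[
K=\lceil\log_2k\rceil,\qquad R=\lceil\log_2(1/\gamma)\rceil,\qquad \lambda=\ln(k/\gamma),\qquad J=\lceil32\lambda\rceil,
\]
and $M=\lceil15360\,K^2R(R+1)J\lambda\Lambda\rceil$. For $0\le i<K$ and $0\le j\le R$, let
\[
\tau_i=\Lambda/2^i,\qquad t_{ij}=\lceil2^j\gamma\tau_i\rceil .
\]
Since $\Lambda\ge k$, we have $\tau_i\ge1$. Hence $t_{ij}\le3\tau_i$ and $t_{iR}\ge\tau_i$. Also $t_{ij}\le2t_{i,j-1}$ for $j\ge1$. The sample consists of the following disjoint parts.

\emph{A few labeled examples.} On $8kJ$ instances the learner guesses uniformly from $[k]$. It keeps the first $J$ hits and discards the rest of this part. Whether such a guess is a hit is independent of the instances and of $(\cd,h)$. So, except with probability $e^{-J}\le\gamma$, we get $J$ independent labeled examples. We condition on this event, which does not change the law of the other variables.

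\emph{Design groups and auxiliary groups.} For every $(i,j)$ there are a design group $G'_{ij}$ and an auxiliary group $G_{ij}$, each consisting of $J$ blocks of $t_{ij}$ instances. The guesses on these instances are ignored. There is one exception to disjointness: if $\gamma\tau_i\le1$, then $t_{i0}=1$, and we let $G_{i0}$ consist of the $J$ labeled examples.

Take $Q$ and $f$ from Lemma~\ref{lem:block}, with $\ell=2^i$ and $t=t_{ij}$. Let $L_{ij}(x)$ be the set of labels that belong to $Q(T,x)$ for at least $J/8$ blocks $T$ of $G'_{ij}$. Let $L_i(x)=\bigcup_jL_{ij}(x)$, and let $L_K(x)=[k]$. Then
\[
L_0(x)=\emptyset,\qquad |L_i(x)|\le8(R+1)2^i\quad(0\le i\le K).
\]
For the analysis, let $F_{ij}(x)$ be the plurality of $f(T,h(T),x)$ over the blocks $T$ of $G_{ij}$.

\emph{Query groups.} For each $1\le i\le K$ there is a group of $M$ instances. On each instance $z$ of this group, the learner guesses uniformly from $L_i(z)$, or arbitrarily if this list is empty.

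The lists depend only on the design groups, so this is a one-round learner. It uses $O(KM)=O(\Lambda\ln^7(k/\epsilon))$ instances. At a test instance it predicts the label with the largest posterior probability.

\paragraph{Labels outside the lists.}
We claim that for an instance $x$ drawn separately from $G'_{ij}$ and $G_{ij}$,
\begin{equation}\label{eq:outside}
\Pr\bigl(h(x)\notin L_i(x)\cup\{F_{ij}(x)\}\bigr)\le p_{ij}:=33\gamma+8\gamma\tau_i/t_{ij}.
\end{equation}
Condition on $(\cd,h,x)$, so that the blocks are independent. For a single block, let $a$ be the probability that $h(x)\in Q$, and let $b$ be the probability that $h(x)\notin Q\cup\{f\}$. By Lemma~\ref{lem:block} and Markov's inequality, $\Pr(b\ge1/8)\le32\gamma+8\gamma\tau_i/t_{ij}$. If $a\ge1/4$, then by Hoeffding's inequality $h(x)\in L_{ij}(x)$, except with probability $e^{-J/32}\le\gamma$. If $a<1/4$ and $b<1/8$, then $f$ is correct with probability more than $5/8$, so $F_{ij}(x)=h(x)$ except with the same probability. This proves \eqref{eq:outside}. Note that
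\begin{equation}\label{eq:p}
p_{iR}\le41\gamma,\qquad t_{ij}\,p_{i,j-1}\le115\gamma\tau_i\quad(1\le j\le R).
\end{equation}

\paragraph{The induction.}
From now on $x$ is the test instance. Let $O_i$ consist of $x$, all the instances that were not discarded, the labels of the $J$ labeled examples, and the guesses and answers of query groups $1,\ldots,i$. Define $Z_i(z)=h(z)$ if $h(z)\in L_i(z)$, and $Z_i(z)=\bot$ otherwise. Let
\[
e_i=\err(Z_i(x)\mid O_i).
\]
Then $e_0=0$, and $e_K$ is the average error of the learner. We will show that
\begin{equation}\label{eq:rec}
e_{i+1}\le(1+2/K)\,e_i+84\gamma\qquad(0\le i<K).
\end{equation}
This gives $e_K\le84\exp(2)K\gamma\le621K\gamma$. Adding $\gamma$ for the event on which we conditioned, the error is at most $\epsilon$.

Fix $i$, and let $W$ be the vector of true labels of $G_{i0},\ldots,G_{iR}$. We first bound its entropy. Let $z$ be an entry of $G_{ij}$ with $j\ge1$. Exchanging $z$ and $x$ preserves the joint distribution, and it does not affect the lists, the guesses or the answers. So $Z_i(z)$ can be predicted from $O_i$ with error $e_i$. Replace a prediction of $\bot$ by $F_{i,j-1}(z)$. By \eqref{eq:outside}, this predicts $h(z)$ from $O_i$ and the labels of $G_{i,j-1}$ with error at most $e_i+p_{i,j-1}$. The same rule, applied to $x$ with $F_{iR}$, gives
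\begin{equation}\label{eq:withW}
\err(h(x)\mid O_i,W)\le e_i+41\gamma .
\end{equation}

By Fano's inequality, a label that can be predicted with error $\alpha$ has conditional entropy at most $\alpha\ln(k/\alpha)+\alpha\le\alpha\lambda+\gamma$. The labels of $G_{i0}$ are either part of $O_i$, or there are at most $2J\gamma\tau_i$ of them. So the chain rule and \eqref{eq:p} give
\begin{equation}\label{eq:entropy}
H(W\mid O_i)\le2J\gamma\tau_i\ln k+\sum_{j=1}^RJt_{ij}\bigl(\lambda(e_i+p_{i,j-1})+\gamma\bigr)\le120\,RJ\lambda\tau_i\,(e_i+\gamma).
\end{equation}

Next we remove $W$ from \eqref{eq:withW}. Let $z_1,\ldots,z_M$ be query group $i+1$. Let $O^{s}$ consist of $O_i$ and the guesses and answers for $z_1,\ldots,z_{s-1}$. By the chain rule, there is an $s$ such that the mutual information between $W$ and the guess and answer for $z_s$, given $O^s$, is at most $H(W\mid O_i)/M$.

Given $O^s$, this guess is uniform in $L_{i+1}(z_s)$ and independent of $h$. The mutual information is therefore the expectation of the average, over $y\in L_{i+1}(z_s)$, of
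\[
\kl\bigl(\Pr(h(z_s)=y\mid O^s,W)\,\big\|\,\Pr(h(z_s)=y\mid O^s)\bigr),
\]
plus a non-negative contribution from empty lists. Exchanging $z_s$ and $x$ preserves the joint distribution, and it does not affect $W$, the lists, or the guesses and answers in $O^s$. So we may replace $z_s$ by $x$ in this expectation.

Now apply Lemma~\ref{lem:side} with $O=O^s$, $L=L_{i+1}(x)$ and $Z=Z_{i+1}(x)$. By the bound on the list size, \eqref{eq:entropy} and the choice of $M$,
\[
I\le\frac{8(R+1)2^{i+1}H(W\mid O_i)}{M}\le\frac{e_i+\gamma}{8K^2}.
\]
Write $e'=\err(Z_{i+1}(x)\mid O^s)$. A prediction of $h(x)$ gives a prediction of $Z_{i+1}(x)$. So the lemma and \eqref{eq:withW} yield
\[
e'\le e_i+41\gamma+\frac{\sqrt{(e_i+\gamma)e'}}{K}\le e_i+41\gamma+\frac{e_i+\gamma+e'}{2K}.
\]
Rearranging gives $e'\le(1+2/K)e_i+84\gamma$. Since $e_{i+1}\le e'$, this proves \eqref{eq:rec}.
\end{proof}

\section{Learning with Several Rounds}\label{sec:rounds}

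By Theorem~\ref{th:known}, every class with an anchor satisfies
\begin{equation}\label{eq:price}
m_r(\epsilon)=O(r^2k^{1/r})\cdot m_\infty(\epsilon).
\end{equation}
Trade-offs between rounds and samples are well studied for multi-armed bandits \citep{PRCS,AAAK}. We show that here the factor $k^{1/r}$ is necessary, even in comparison with $r+1$ rounds. The construction nests Example~\ref{ex:gap} along a tree.

\begin{theorem}\label{th:rounds}
For all integers $r\ge1$ and $q\ge2$ there is a finite class with an anchor and with $k=2q^r$ such that
\[
m_r(\epsilon)\ge\frac{qk}{20r\,\epsilon}
\qquad\text{and}\qquad
m_{r+1}(\epsilon)\le(r+1)\left\lceil\frac{(r+1)k}{\epsilon}\right\rceil .
\]
\end{theorem}

\begin{proof}
The domain consists of an anchor and the leaves of the complete $q$-ary tree of depth $r$. A hypothesis places a symbol from $[q]$ at each internal node and a symbol from $\{0,1\}$ at each leaf. The label of a leaf is the sequence of symbols on its path from the root.

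For the upper bound, use $M$ new instances in each round. Guess uniformly among the labels that agree with the symbols revealed by earlier hits. Consider round $j$, and a node $v$ of depth $j-1$ such that the symbols of all its proper ancestors are known. Each guess in the subtree of $v$ is a hit with probability at least $1/(2q^{r-j+1})$, and a hit reveals the symbol of $v$. By \eqref{eq:mass}, the expected total mass below those nodes $v$ whose symbols stay unknown is at most $q^{j-1}\cdot2q^{r-j+1}/M=k/M$. After $r+1$ rounds, the expected mass of leaves with unknown labels is at most $(r+1)k/M$.

For the lower bound, choose all symbols independently and uniformly. Spread mass $5\epsilon$ uniformly over the leaves, and put the rest on the anchor. Fix a leaf $x$, with path $v_0,\ldots,v_r=x$. Consider a modified run of the learner. In round $j$, every guess in the subtree of $v_j$ is declared wrong, and all other guesses are answered truthfully.

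In this run, the answers before round $j$ do not depend on any symbol in the subtree of $v_{j-1}$, including the symbol of $v_{j-1}$. So each guess of round $j$ in the subtree of $v_j$ is correct with probability at most $1/(2q^{r-j+1})$. This subtree contains $5\epsilon mq^{-j}$ sample entries in expectation. The modified run coincides with the real run unless a correct guess is declared wrong, which has probability at most
\[
\sum_{j=1}^r\frac{5\epsilon m\,q^{-j}}{2q^{r-j+1}}=\frac{5r\epsilon m}{qk}.
\]
For $m\le qk/(20r\epsilon)$ this is at most $1/4$. The output of the modified run is independent of the symbol at $x$, so it is wrong at $x$ with probability at least $1/2$. The real output is therefore wrong at every leaf with probability at least $1/4$, and its expected error is at least $5\epsilon/4>\epsilon$.
\end{proof}

For this class $m_r(\epsilon)/m_{r+1}(\epsilon)=\Omega(k^{1/r}/r^3)$. Together with \eqref{eq:price}, this shows that $\Theta(\ln k/\ln\ln k)$ rounds are necessary and sufficient to come within a factor polylogarithmic in $k$ of $m_\infty$ on all classes with an anchor.

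\section{Discussion}

Our results locate the difference between the sequential model and the batch model. In both, the sample complexity is about the maximum, over $\ell$, of $\ell$ times the number of labeled examples needed to produce a correct list of $\ell$ labels. In the sequential model, all entries of the list may depend on the labels of the examples. In the batch model only one entry may, as in Lemma~\ref{lem:block}. The other entries must be chosen from unlabeled data. How well this can be done depends on how many different hypotheses are relevant at the required accuracy, and this is the source of the dependence on the scale.

We have treated only the realizable case, and the learner of Section~\ref{sec:upper} is not computationally efficient. We also have no characterization of $m_r$ for individual classes when $r\ge2$ is fixed.

We end with a question about the scale. The two bounds of Theorem~\ref{th:char} evaluate $\Lambda$ at scales that differ by a factor of $O(\ln k)$, because the errors of the $K$ list sizes add up. By Theorem~\ref{th:profile}, even a constant change of scale can matter.

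\begin{question}
Is there an absolute constant $c>0$ such that every class satisfies $m_1(\epsilon)\le\ln^{O(1)}(k/\epsilon)\cdot\Lambda_{c\epsilon}(\ch)$?
\end{question}

\end{document}
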